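# Exact Identifiability and Sample Complexity of Sub-Regression Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CorReg model of Théry, Biernacki and Loridant explains correlated covariates by linear sub-regressions on independent free covariates, with independent errors. Their identifiability criterion asks for two predictors in each sub-regression. We show that it fails for some parameter values and replace it by an exact criterion. When all variances are finite and positive, the structure is identifiable if and only if no connected block is Gaussian with a standardized coefficient matrix proportional to an orthogonal matrix. We then study how many observations identification requires. Consider Gaussian models on $d$ covariates whose Kullback–Leibler divergence to any model changing the role of a non-isolated covariate is at least a known $\Delta\le 1/4$. An algorithm of cost $O(nd^2)$ finds the response covariates from $n=O(d/\Delta+d\log^2d)$ observations. For $d\ge9$ and $\Delta$ below an absolute constant, every method needs order $d/\Delta$ observations in the worst case. Sparsity, good conditioning, equal variances and faithfulness are not assumed. The upper bound also covers free covariates that are Gaussian mixtures, with $\Delta$ computed from the correlation matrix and constants depending on the mixtures.

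**Keywords.** Sub-regressions, identifiability, partial correlations, structure learning, minimax sample size

## 1 Introduction

Strong correlations between covariates make a linear regression unstable. The CorReg method [15] handles them by regressing some covariates, the *responses*, on the others, called *free*, and keeping only the free ones. Its output is meaningful only if the data determine which covariates play which role. The theorem of [15] states that the structure is identifiable when each sub-regression has at least two predictors. Its authors note that this condition is not necessary, and they give no sample size.

A sub-regression structure is a directed acyclic graph with two layers, so general results on such graphs are relevant. Verma and Pearl [17] characterize the graphs that encode the same conditional independences. Hoyer et al. [9] characterize equivalence of linear models in which some errors are Gaussian and others are not. These results compare families of laws. To apply them to one given law, one usually assumes faithfulness, which excludes cancellations between coefficients. Finite-sample guarantees [11] use a quantitative form of faithfulness, which is known to be restrictive [16].

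A second approach restricts the errors. Non-Gaussian errors identify the graph [14], as do equal error variances [13] and related variance conditions [7]. For sparse graphs with equal variances, the optimal sample size is known under a bound on the condition number [6]. Daskalakis, Kandiros and Yao [5] remove that bound. However, CorReg has Gaussian errors with arbitrary variances, so these results do not cover it.

This paper uses the two layers instead. They force exact relations between the marginal and the partial correlation of each pair of covariates, whatever cancellations occur. From these relations we obtain three results.

1. We list all structures that represent a given law (Theorem 1). This gives a necessary and sufficient condition for identifiability, and it corrects the criterion of [15].
2. For Gaussian errors and regular free covariates, we find the responses from $O(d/\Delta+d\log^2d)$ observations in polynomial time (Theorem 2). Here $\Delta$ is a known lower bound on a Kullback–Leibler gap which, for Gaussian laws, is positive exactly when the structure is identifiable.
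3. For $d\ge 9$ and small $\Delta$, order $d/\Delta$ observations are necessary (Theorem 3). The two bounds match up to constants when $\Delta\le c/\log^2d$.

Several tools are borrowed. The form of the precision matrix of a linear acyclic model is standard [12], and models with zeros in both the covariance and the precision matrix are studied in [2]. Unbiased quadratic statistics and lower bounds by random rank-one perturbations come from covariance testing [4]. Merging groups in rounds follows Borůvka's spanning tree algorithm [3].

Section 2 presents the model and the exact criterion. Section 3 gives the sample size bounds, and Section 4 concludes. The proofs are in the Appendix (Sections 5 to 7).

## 2 Exact identifiability of the structure

### 2.1 The model

Let $X=(X^1,\dots,X^d)$, with $d\ge2$. A *structure* $\mathbf S$ consists of a set $J_r$ of responses, its complement $J_f$ of free covariates, and a non-empty set of predictors $J_p^j\subseteq J_f$ for each $j\in J_r$.

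**Hypothesis 1** *For each $j\in J_r$,*
$$X^j=\alpha_{j0}+\sum_{i\in J_p^j}\alpha_{ji}X^i+\varepsilon_j,\qquad \alpha_{ji}\ne0\ \ (i\in J_p^j).$$
*The free covariates and the centered errors $\varepsilon_j$ are mutually independent, with finite positive variances.*

We then say that $\mathbf S$ *represents* the law of $X$. It is *identifiable* at this law if no other structure represents it.

**Further notations** Draw an arrow $i\to j$ when $i\in J_p^j$. A covariate is *linked* if it belongs to an arrow, and *isolated* otherwise. A *block* is a connected component containing an arrow.

After centering and scaling each covariate to variance one, write $a_{ji}$ for the coefficients (zero in the absence of an arrow) and $\sigma_j^2$ for the error variances. The *strength* of an arrow is $w_{ij}=w_{ji}=a_{ji}^2/\sigma_j^2$, and $w_{uv}=0$ for all other pairs. Let $R$ be the correlation matrix, and put
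$$K=R^{-1},\qquad D_u=1/K_{uu},\qquad Q_{uv}=K_{uv}\sqrt{D_uD_v}.$$
Thus $-Q_{uv}$ is the partial correlation of $X^u$ and $X^v$ given all other covariates.

### 2.2 Necessary and sufficient condition

Call a block *reversible* if its free covariates and errors are Gaussian and its standardized coefficient matrix $(a_{ji})$ is a scalar multiple of a square orthogonal matrix.

**Theorem 1.** *Under Hypothesis 1, the structures representing the law of $X$ are exactly those obtained from $\mathbf S$ by reversing all arrows in some collection of reversible blocks. With $q$ reversible blocks there are $2^q$ such structures. In particular, $\mathbf S$ is identifiable if and only if no block is reversible.*

**Remarks**

- A block is not reversible if it has unequal numbers of free and response covariates. The same holds if two of its sub-regressions have different coefficients of determination, or share exactly one predictor.
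- Consequently, a Gaussian structure is identifiable for almost all parameters if and only if no block is a single arrow. This generic statement agrees with [9, 17]. Theorem 1 gives the exceptional set exactly.
- In [15], errors are Gaussian, free covariates are Gaussian mixtures, and $|J_r|,|J_p^j|<d/2$. Reversing reversible blocks preserves these restrictions, so Theorem 1 also holds within that class.

### 2.3 Illustration: two predictors do not suffice

Take independent $X^1,X^2,X^5\sim\mathcal N(0,1)$ and $\varepsilon_3,\varepsilon_4\sim\mathcal N(0,1/2)$, and set
$$X^3=\tfrac12(X^1+X^2)+\varepsilon_3,\qquad X^4=\tfrac12(X^1-X^2)+\varepsilon_4 .$$
Then also
$$X^1=\tfrac12(X^3+X^4)+\varepsilon_1^*,\qquad X^2=\tfrac12(X^3-X^4)+\varepsilon_2^*,$$
where $X^3,X^4,X^5,\varepsilon_1^*,\varepsilon_2^*$ are independent Gaussian variables. Both structures satisfy the five hypotheses of [15], and every sub-regression has two predictors.

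The criterion of [15] therefore holds generically, but not for all parameters. Its proof uses the claim that responses with a common predictor are correlated, which fails here for $X^3$ and $X^4$.

## 3 Identification from a finite sample

### 3.1 Distance to the wrong roles

For $F\subseteq\{1,\dots,d\}$, let $\mathcal M_F$ be the set of centered non-degenerate Gaussian laws under which the coordinates in $F$ are independent, and the others are independent given those. For a set $U$ of covariates, define
$$g(U)=\inf_{P\in\mathcal M_{J_f\triangle U}}\mathrm{KL}\big(\mathcal N(0,R)\,\|\,P\big).$$
This is the Gaussian log-likelihood lost per observation when the covariates in $U$ receive the wrong role, with any predictors allowed.

The *gap* of the model is the minimum of $g(U)$ over non-empty sets $U$ of linked covariates. It is $+\infty$ if there is no arrow. It does not depend on the units of measurement, and Lemma 2 expresses it through $R$ and $Q$ up to constants, after truncation at one. For a Gaussian law, it is positive exactly when $\mathbf S$ is identifiable.

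### 3.2 Upper and lower bounds

**Hypothesis 2** *The errors are Gaussian. For some $L\ge1$, each standardized free covariate $Z$ satisfies the Poincaré inequality $\operatorname{Var}f(Z)\le L\,\mathbb Ef'(Z)^2$, and is distributed as the sum of an $\mathcal N(0,1/L)$ variable and an independent variable.*

Gaussian covariates satisfy this with $L=1$. Every finite mixture of non-degenerate Gaussians satisfies it for some $L$. Indeed, the decomposition is immediate. By Mills' ratio, the distribution function $F$ and density $p$ satisfy $\min(F,1-F)\le Cp$, which implies a Poincaré inequality [1].

**Theorem 2.** *Let $0<\Delta\le1/4$ and $0<\delta\le1/2$. There is an algorithm, given $L,\Delta,\delta$, with the following property. For every model satisfying Hypotheses 1 and 2 with gap at least $\Delta$, it returns $J_r$ with probability at least $1-\delta$ from*
$$n\ \ge\ C_L\Big(\frac d\Delta\log\frac1\delta+d\log d\,\log\frac d\delta\Big)$$
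*independent observations. It uses $O(nd^2)$ arithmetic operations, and $C_L$ depends only on $L$.*

*If all arrows have strength at least a known $b>0$, then $C_Lb^{-1}\log(d/\delta)$ further observations give the whole structure $\mathbf S$, with the same guarantee.*

**Theorem 3.** *There is an absolute $c_0>0$ such that the following holds for $d\ge9$, $0<\Delta\le c_0$ and $n\le c_0d/\Delta$. Every estimator of $J_r$ fails with probability at least $3/7$ on some Gaussian model with gap at least $\Delta$. This model can be chosen with $|J_r|,|J_p^j|<d/2$ and all strengths at least $1/d$.*

Thus, for $d\ge9$ and $\Delta\le c_0/\log^2d$, the minimax sample size for finding $J_r$ with probability $2/3$ in Gaussian models is
$$\Theta(d/\Delta),$$
and it is attained in polynomial time. The same holds for the whole structure among models with all strengths at least $1/d$.

**Remarks**

- The constant $C_L$ does not depend on the conditioning of $R$. This matters because CorReg is intended for nearly collinear data.
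- Recovering $J_r$ requires no lower bound on individual coefficients. A model can have order $d^2$ arrows, each too weak to be detected alone.

### 3.3 Principle of the algorithm

The algorithm maintains groups of covariates whose roles are known up to one exchange of "free" and "response" per group. The gap forces each group to carry evidence about its roles, either internally or through its links to other covariates.

When $D_v$ is much smaller than $D_u$, the sign of a non-zero $Q_{uv}^2-R_{uv}^2$ gives the role of $u$. When they are comparable, the correlations relate the roles of $u$ and $v$. Evidence spread over many weak links is collected by comparing two groups through their common neighbours, which avoids a logarithmic factor in the term $d/\Delta$. Each round removes a fixed fraction of the groups. Section 6 gives the full procedure.

## 4 Conclusion and perspectives

Gaussian orthogonal blocks are the only obstruction to identifying a sub-regression structure with positive error variances. For Gaussian models with a small gap $\Delta$, finding the responses takes order $d/\Delta$ observations in the worst case.

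Three questions remain open here. For $c_0/\log^2d<\Delta\le c_0$, our bounds differ by a factor of at most order $\log^2d$. The gap depends only on $R$, so Theorem 2 does not cover blocks identified solely by non-Gaussianity. Finally, Theorem 3 shows that a sample size much smaller than $d$ requires further assumptions, such as sparsity.

# Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Sums over pairs run over ordered pairs. Put $s_u=1$ if $u$ is free and $s_u=-1$ otherwise.

## 5 Identifiability

### 5.1 Marginal and partial correlations

**Lemma 1.** *We have $1/D_u=1+\sum_vw_{uv}$. For $u\ne v$,*
$$w_{uv}D_u=\begin{cases}R_{uv}^2&\text{if }v\in J_f,\\ Q_{uv}^2&\text{if }v\in J_r,\end{cases}\qquad\quad R_{uv}Q_{uv}=-w_{uv}\sqrt{D_uD_v}.\tag{1}$$
*In particular, $R$ vanishes between distinct free covariates and $Q$ between distinct responses. Moreover,*
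$$u\in J_f\Rightarrow R_{uv}^2\le\frac{D_v}{D_u}Q_{uv}^2,\qquad u\in J_r\Rightarrow Q_{uv}^2\le\frac{D_v}{D_u}R_{uv}^2.\tag{2}$$

**Proof of the lemma.** Let $e_u$ be the coordinate vectors and $\ell_j=(e_j-\sum_ia_{ji}e_i)/\sigma_j$. For standardized $X$, the variables $e_i^\top X$ ($i\in J_f$) and $\ell_j^\top X$ ($j\in J_r$) are orthonormal. Hence
$$K=\sum_{i\in J_f}e_ie_i^\top+\sum_{j\in J_r}\ell_j\ell_j^\top.\tag{3}$$
So $K$ vanishes between distinct responses, and $D_j=\sigma_j^2$. For $i\in J_f$ and $j\in J_r$ we have $K_{ij}=-a_{ji}/\sigma_j^2$ and $R_{ij}=a_{ji}$. This gives (1). The formula for $1/D_u$ follows from (3) and $\sigma_j^2+\sum_ia_{ji}^2=1$. In (2), the left side is zero for equal roles, and equality holds for opposite roles. □

### 5.2 Proof of Theorem 1

By (1), two covariates are adjacent exactly when $R_{uv}Q_{uv}\ne0$. All representing structures therefore have the same undirected graph. Isolated covariates are free in all of them. The roles form a proper two-colouring of each block, and a connected bipartite graph has exactly two such colourings. So each block is either kept or entirely reversed.

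Blocks are mutually independent, so we may treat them separately. Write one as $X_r=AX_f+\varepsilon$ in standardized form.

Suppose its reversal represents the same law. Then $\operatorname{Cov}(X_r)=I$, so $AA^\top$ is diagonal. The reversed errors are $\varepsilon^*=X_f-A^\top X_r$, with covariance $I-A^\top A$, so $A^\top A$ is diagonal too. The identity $(AA^\top)A=A(A^\top A)$ gives $(AA^\top)_{jj}=(A^\top A)_{ii}$ for each arrow $i\to j$. By connectedness, $AA^\top=r^2I$ and $A^\top A=r^2I$ for one $r>0$. Thus $A/r$ is square and orthogonal. Also $r<1$, because the error variances are positive.

It follows that $\varepsilon^*=(1-r^2)X_f-A^\top\varepsilon$. The Darmois–Skitovich theorem [10] states that if two linear forms in independent variables are independent, every variable with a non-zero coefficient in both is Gaussian. For an arrow $i\to j$, the independent forms $\varepsilon_i^*$ and $X^j$ both contain $X^i$ and $\varepsilon_j$. Hence the block is Gaussian, and so reversible.

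Conversely, in a reversible block $(X_r,\varepsilon^*)$ is Gaussian with covariance $\operatorname{diag}(I,(1-r^2)I)$. Therefore $X_f=A^\top X_r+\varepsilon^*$ satisfies Hypothesis 1. □

### 5.3 An expression for the gap

For a set $U$, let $F=J_f\triangle U$ and let $\bar F$ be its complement. Define $\Phi(U)=\|R_{FF}-I\|_F^2+\|Q_{\bar F\bar F}-I\|_F^2$. By Lemma 1,
$$\Phi(U)=2\sum_{u\in U,\ v\notin U}w_{uv}D_u+\sum_{\substack{u\ne v\in U\\ s_u=s_v}}(R_{uv}^2+Q_{uv}^2).\tag{4}$$

**Lemma 2.** *For an absolute $c_1>0$,*
$$\Phi(U)\ge\min(g(U),1/4),\qquad g(U)\ge c_1\min(\Phi(U),1).$$

**Proof of the lemma.** A law in $\mathcal M_F$ is specified by a diagonal covariance $\Psi_1$ on $F$, regression coefficients, and a diagonal conditional covariance $\Psi_2$ on $\bar F$. The best coefficients are those of $\mathcal N(0,R)$. With this choice, the chain rule gives
$$2\,\mathrm{KL}=\sum_\lambda f(\lambda)+\sum_\mu f(1/\mu),\qquad f(x)=x-1-\log x.$$
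Here $\lambda$ and $\mu$ run over the eigenvalues of
$$P_1=\Psi_1^{-1/2}R_{FF}\Psi_1^{-1/2},\qquad P_2=\Psi_2^{1/2}K_{\bar F\bar F}\Psi_2^{1/2}.$$
Both $f(x)$ and $f(1/x)$ lie between $c\min((x-1)^2,1)$ and $(x-1)^2/x$, for an absolute $c>0$.

If $\Phi(U)\le1/4$, choose $\Psi_1,\Psi_2$ so that $P_1=R_{FF}$ and $P_2=Q_{\bar F\bar F}$. All eigenvalues are then at least $1/2$, so $g(U)\le\Phi(U)$.

For any $\Psi_1,\Psi_2$, put $h=\|P_1-I\|_F^2+\|P_2-I\|_F^2$. Then $2\,\mathrm{KL}\ge c\min(h,1)$. If $h\le1/4$, the diagonal entries of $P_1$ and $P_2$ are at least $1/2$. Normalizing these diagonals gives $R_{FF}$ and $Q_{\bar F\bar F}$, so $\Phi(U)\le4h$. The second inequality follows. □

**Remark.** Let $U$ be a set of linked covariates. By (4), $\Phi(U)=0$ holds exactly when $U$ is a union of blocks whose reversal represents $\mathcal N(0,R)$. By Theorem 1, a Gaussian model therefore has a positive gap if and only if it is identifiable.

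## 6 Sufficient sample size

In this section $C$ denotes constants that depend only on $L$ and may change from line to line. Lemma 2 gives
$$\Phi(U)\ge\Delta\quad\text{for every non-empty set }U\text{ of linked covariates.}\tag{5}$$

First replace the observations by differences of disjoint pairs, divided by $\sqrt2$. This preserves $\mathbf S$, $R$ and both hypotheses, and makes the free covariates symmetric about zero. All decisions below are invariant under rescaling of coordinates, so we analyse them in standardized units.

Every step uses fresh batches of observations. It is analysed conditionally on the earlier steps, assuming that they succeeded. To *estimate* the mean of a statistic is to take the median of $r$ independent copies. By the Chebyshev and Hoeffding inequalities, this median is within two standard deviations of the mean, except with probability $e^{-r/8}$.

### 6.1 Moments of one batch

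Let $\hat\Sigma$ be the second moment matrix of a batch of size $N$, and let $\hat K=\hat\Sigma^{-1}$.

**Lemma 3.** *If $N\ge Cd$, the following hold.*

1. *$\mathbb E\hat\Sigma=R$, and each $\mathbb E\hat K_{uv}$ equals $K_{uv}$ times a factor in $[0.99,1.01]$.*
2. *As vectors in $\mathbb R^{d^2}$, the matrices $\hat\Sigma$ and $\hat K$ have covariances at most $\frac CNR\otimes R$ and $\frac CNK\otimes K$ in the semidefinite order.*

**Proof of the lemma.** Write $X=TZ$, where $T^{-1}$ has rows $e_i^\top$ and $\ell_j^\top$. The coordinates of $Z$ are independent, symmetric and of variance one. Let $\mathbf Z$ be the $N\times d$ sample of $Z$, and let $W=\mathbf Z^\top\mathbf Z/N$. Then $\hat\Sigma=TWT^\top$ and $\hat K=T^{-\top}W^{-1}T^{-1}$.

By Hypothesis 2 we may write $\mathbf Z=\boldsymbol\xi+L^{-1/2}\mathbf G$, with $\mathbf G$ standard Gaussian and independent of $\boldsymbol\xi$. Project on an $(N-d)$-dimensional space orthogonal to the columns of $\boldsymbol\xi$. This gives $NW\succeq L^{-1}\mathbf G_0^\top\mathbf G_0$, with $\mathbf G_0$ standard Gaussian of size $(N-d)\times d$. For $p=N-2d\ge4$ and $t\ge1$, Proposition 10.4 of [8] bounds its smallest singular value:
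$$\mathbb P\Big(s_{\min}(\mathbf G_0)^{-1}\ge \frac{e\sqrt{N-d}}{p+1}\,t\Big)\le t^{-p}.$$
Hence $\mathbb E\|W^{-1}\|^3\le C$ when $N\ge8d$.

The Poincaré inequality tensorizes, so $\mathbf Z$ satisfies it with constant $L$. For symmetric $B$, the gradients of $\operatorname{tr}(BW)$ and $\operatorname{tr}(BW^{-1})$ are $2\mathbf ZB/N$ and $-2\mathbf ZW^{-1}BW^{-1}/N$. Therefore
$$\operatorname{Var}\operatorname{tr}(BW)\le\frac{4L}N\|B\|_F^2,\qquad \operatorname{Var}\operatorname{tr}(BW^{-1})\le\frac{4L}N\,\mathbb E\|W^{-1}\|^3\,\|B\|_F^2.$$
For the second bound, apply the inequality to $(W+\epsilon I)^{-1}$ and let $\epsilon\to0$ by dominated convergence. Both bounds extend to any $B$ by taking its symmetric part. Substituting $T^\top BT$ and $T^{-1}BT^{-\top}$ proves part 2.

Changing the sign of a column of $\mathbf Z$ preserves its law, so $\mathbb EW^{-1}$ is diagonal. Call its entries $\lambda_u$. The response columns are exchangeable, so their entries have a common value $\lambda$. Moreover,
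$$|\lambda_u-1|\le\mathbb E\big[\|W^{-1}\|\,\|(W-I)e_u\|\big]\le C\sqrt{d/N}\le0.01.$$
Thus $\mathbb E\hat K=\sum_i\lambda_ie_ie_i^\top+\lambda\sum_j\ell_j\ell_j^\top$. Comparison with (3) proves part 1. □

All batches below are large enough for Lemma 3.

### 6.2 Preliminary steps

Each of the three preliminary steps uses $C\log(d/\delta)$ batches, so that it fails with probability at most $\delta/10$.

**Normalization.** With batches of size $Cd$, obtain estimates $\tilde\Sigma_{uu}$ and $\tilde K_{uu}$ of the diagonal entries of $R$ and $K$, with relative error at most $2\%$. Keep them fixed. Put $\tilde D_u=1/(\tilde\Sigma_{uu}\tilde K_{uu})$ and, for each later batch,
$$\hat R_{uv}=\frac{\hat\Sigma_{uv}}{(\tilde\Sigma_{uu}\tilde\Sigma_{vv})^{1/2}},\qquad \hat Q_{uv}=\frac{\hat K_{uv}}{(\tilde K_{uu}\tilde K_{vv})^{1/2}}.$$
Let $\bar R,\bar Q$ be their means at the batch size in use. Then $\bar R_{uv},\bar Q_{uv},\tilde D_u$ equal $R_{uv},Q_{uv},D_u$ times factors in $[0.95,1.05]$. Zeros and signs are preserved, and (2) gives
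$$u\in J_f\Rightarrow\bar R_{uv}^2\le2\frac{\tilde D_v}{\tilde D_u}\bar Q_{uv}^2,\qquad u\in J_r\Rightarrow\bar Q_{uv}^2\le2\frac{\tilde D_v}{\tilde D_u}\bar R_{uv}^2.\tag{6}$$

**Screening.** Put $\epsilon=d^{-1/2}$. With batches of size $Cd$, obtain estimates $r_{uv},q_{uv}$ within $\epsilon$ of $\bar R_{uv},\bar Q_{uv}$. For each $u\ne v$ with $\tilde D_v\le\tilde D_u$:

- label $u$ as a response if $|r_{uv}|>2|q_{uv}|+3\epsilon$;
- label $u$ as free if $|q_{uv}|>2|r_{uv}|+3\epsilon$.

These labels are correct by (6).

Let $V_0$ be the set left unlabelled. Take two responses in $V_0$, ordered so that $\tilde D_v\le\tilde D_u$. Since $\bar Q_{uv}=0$, we have $|\bar R_{uv}|\le6\epsilon$, and so $R_{uv}^2\le40/d$. Likewise $Q_{uv}^2\le40/d$ for two free covariates in $V_0$.

The matrices $R\circ R$ and $Q\circ Q$ are positive semidefinite. The norm of such a matrix is at most the sum of the norms of its two diagonal blocks. With $I_R=J_f\cup V_0$ and $I_Q=J_r\cup V_0$, splitting by role gives
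$$\|(R\circ R)_{I_RI_R}\|\le42,\qquad\|(Q\circ Q)_{I_QI_Q}\|\le42.\tag{7}$$
From now on, $\hat R$ is used only on $I_R\times I_R$ and $\hat Q$ only on $I_Q\times I_Q$. This is what removes the dependence on conditioning.

**Lemma 4.** *Let each of $\hat\mu,\hat\nu$ be $\hat R$ or $\hat Q$, computed on two independent batches of size $N$, with means $\mu,\nu$. Let $B$ be a fixed array whose support respects the restriction above. Then*
$$\operatorname{Var}\sum B_{uv}\hat\mu_{uv}\hat\nu_{uv}\le C\frac{\|B\|_F}N\sum|B_{uv}|(\mu_{uv}^2+\nu_{uv}^2)+C\frac{\|B\|_F^2}{N^2}.$$

**Proof of the lemma.** For independent vectors $Y_1,Y_2$ with means $y_1,y_2$ and covariances $\Xi_1,\Xi_2$,
$$\operatorname{Var}\langle Y_1,Y_2\rangle=y_1^\top\Xi_2y_1+y_2^\top\Xi_1y_2+\operatorname{tr}(\Xi_1\Xi_2).\tag{8}$$
Take $Y_1=(|B_{uv}|^{1/2}\hat\mu_{uv})$ and $Y_2=(\operatorname{sign}(B_{uv})|B_{uv}|^{1/2}\hat\nu_{uv})$. The Frobenius norm is monotone on positive semidefinite matrices. If $\hat\mu=\hat R$, Lemma 3 and (7) therefore give
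$$\|\Xi_1\|_F^2\le\frac C{N^2}\sum|B_{uv}||B_{u'v'}|R_{uu'}^2R_{vv'}^2\le\frac C{N^2}\|B\|_F^2.$$
The same argument applies to $\hat Q$ and to $\Xi_2$. Insert these bounds in (8). □

We shall use the following consequence. Consider a signed sum of terms $\bar R_{uv}^2$ and $\bar Q_{uv}^2$ over at most $p$ pairs, each term occurring at most once. Its *mass* $M$ is the same sum with all signs positive. Products from two batches give an unbiased statistic for the signed sum. By Lemma 4, its standard deviation is at most $C(M\sqrt p/N)^{1/2}+C\sqrt p/N$. So, for a fixed $C_1=C_1(L)$, the sum is estimated with error at most
$$M/6+C_1\sqrt p/N.\tag{9}$$

**Isolated covariates.** Let $H_f$ and $H_r$ denote the sets currently labelled free and response. For $u\in V_0$, put
$$\rho_u=\sum_{v\in(V_0\cup H_f)\setminus\{u\}}\bar R_{uv}^2+\sum_{v\in(V_0\cup H_r)\setminus\{u\}}\bar Q_{uv}^2.$$
If $u$ is isolated, then $\rho_u=0$. Otherwise (1), (4) and (5) give $\rho_u\ge0.9\sum_vw_{uv}D_u\ge0.45\Delta$.

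Take $N=C(d+\sqrt d/\Delta)$, so that the error (9) is at most $\rho_u/6+\Delta/10$. The estimate is then at most $\Delta/10$ exactly when $u$ is isolated. Label these covariates free. All remaining unlabelled covariates are linked.

### 6.3 One round

At the start of a round, the unlabelled set $V\subseteq V_0$ is partitioned into $m$ groups. Each $u\in V$ has a known sign $t_u$. On each group $G$ we have $s_u=o_Gt_u$, for an unknown *orientation* $o_G=\pm1$. Initially the groups are singletons and $t_u=1$.

The round uses $C\log(m/\delta)$ batches of size
$$N=\Big\lceil C_0\Big(d+\frac d{\Delta\,m^{1/8}}\Big)\Big\rceil,\tag{10}$$
where $C_0$ is chosen in Lemma 5. No other constant depends on $C_0$. There are $O(m^2)$ estimates, so all are accurate except with probability $\delta/(10m^2)$.

Call $G$ *small* if $|G|\le2d/m$. More than $m/2$ groups are small. Put $\omega_G=\max(|G|,2d/m)$, so that $\sum_G\omega_G\le3d$. Call a pair $(u,v)$ *balanced* if $1/4\le\tilde D_v/\tilde D_u\le4$. In the four steps below, $V$ and the groups remain those at the start of the round.

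**Step A: direct orientation.** Let $E_G$ consist of the pairs $(u,v)\in G\times V$, $u\neq v$, such that either $\tilde D_v<\tilde D_u/4$, or $v\in G$ and $t_v=t_u$. Estimate
$$h_G=\sum_{E_G}t_u(\bar Q_{uv}^2-\bar R_{uv}^2),$$
and let $M_G$ be its mass. On each of these pairs,
$$s_u(\bar Q_{uv}^2-\bar R_{uv}^2)\ge(\bar Q_{uv}^2+\bar R_{uv}^2)/3.$$
This follows from (6) for the first kind of pair and from Lemma 1 for the second. Hence $o_Gh_G\ge M_G/3$.

Put $\theta_G=C_1\sqrt{|G|d}/N$. By (9), the estimate satisfies $o_G\hat h_G\ge M_G/6-\theta_G$. If $|\hat h_G|>\theta_G$, its sign is therefore $o_G$, and we label $G$. Otherwise $M_G\le12\theta_G$.

**Step B: labelled neighbours.** Add the labels from Step A to $H_f$ and $H_r$. For each group not yet labelled, estimate
$$h_G^*=\sum_{G\times H_r}t_u\bar Q_{uv}^2-\sum_{G\times H_f}t_u\bar R_{uv}^2,$$
with mass $M_G^*$. Lemma 1 gives $o_Gh_G^*=M_G^*$. Apply the same rule as in Step A. It either labels $G$ correctly or ensures $M_G^*\le12\theta_G$.

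**Step C: pairs of groups.** For $G\ne G'$, let $E_{GG'}$ be the set of balanced pairs in $G\times G'$. For $a,a'=\pm1$, put
$$\phi(a,a')=\sum_{E_{GG'}}\Big(\bar R_{uv}^2\mathbf 1\{at_u=a't_v=1\}+\bar Q_{uv}^2\mathbf 1\{at_u=a't_v=-1\}\Big).$$
By Lemma 1, $\phi(o_G,o_{G'})=0$. Each pair with opposite roles contributes $\bar R_{uv}^2$ to one of $\phi(-o_G,o_{G'})$ and $\phi(o_G,-o_{G'})$, and $\bar Q_{uv}^2$ to the other. No other pair contributes to them. By (6), these two sums are within a factor $8$ of each other.

With $\eta=C_1\sqrt{|G||G'|}/N$, the estimates satisfy $|\hat\phi-\phi|\le\phi/6+\eta$. For each $(a,a')$:

- if $\hat\phi(a,a')>\eta$ and $\hat\phi(-a,-a')>\eta$, record $o_Go_{G'}=-aa'$;
- if $\hat\phi(a,a')>12\hat\phi(-a,-a')+13\eta$, record $o_Go_{G'}=aa'$.

The first rule is correct because $\hat\phi(o_G,o_{G'})\le\eta$. For the second, $o_Go_{G'}=-aa'$ would imply
$$\hat\phi(a,a')\le\tfrac76\cdot8\,\phi(-a,-a')+\eta\le12\big(\hat\phi(-a,-a')+\eta\big)+\eta.$$
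If nothing is recorded, all four estimates are at most $25\eta$. Adding the four values of $\phi$ then gives
$$\sum_{E_{GG'}}(\bar R_{uv}^2+\bar Q_{uv}^2)\le128\eta.\tag{11}$$

**Step D: common neighbours.** Call a small group *quiet* if Steps A to C gave it neither a label nor a relation. For quiet $G$, the right side of (11) is at most $C\omega_{G'}/N$ for every $G'\neq G$. Define $y_G\in\mathbb R^m$ by $y_G(G)=0$ and
$$y_G(G')=\omega_{G'}^{-1/2}\sum_{E_{GG'}}t_ut_v\bar R_{uv}\bar Q_{uv}=o_Go_{G'}\,\omega_{G'}^{-1/2}\sum_{E_{GG'}}|\bar R_{uv}\bar Q_{uv}|.$$
The second equality follows from (1). With absolute values taken coordinatewise,
$$\langle y_{G_1},y_{G_2}\rangle=o_{G_1}o_{G_2}\langle|y_{G_1}|,|y_{G_2}|\rangle.\tag{12}$$

Let $Y_G$ be the unbiased statistic for $y_G$ obtained by taking $\hat R$ and $\hat Q$ from two independent batches, and let $\Xi_G$ be its covariance. We claim that
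$$\|y_G\|^2\le\frac{Cd}{N^2},\qquad\operatorname{tr}\Xi_G\le\frac{Cd}{N^2},\qquad\|\Xi_G\|\le\frac{Cd}{N^2\sqrt m}.\tag{13}$$
By (11) and Lemma 4, coordinate $G'$ has squared mean and variance at most $C\omega_{G'}/N^2$. Summing gives the first two bounds.

For the third, let $\beta$ be a unit vector. The statistic $\langle\beta,Y_G\rangle$ has coefficients $B_{uv}=t_ut_v\beta_{G'}\omega_{G'}^{-1/2}$ on $E_{GG'}$. They satisfy
$$\|B\|_F^2\le|G|\le\frac{2d}m,\qquad\sum|B_{uv}|(\bar R_{uv}^2+\bar Q_{uv}^2)\le\frac CN\sum_{G'}|\beta_{G'}|\sqrt{\omega_{G'}}\le\frac{C\sqrt d}N.$$
Lemma 4 completes the proof of (13).

For distinct quiet groups, compute $Y_{G_1}$ and $Y_{G_2}$ on independent pairs of batches. By (8) and (13), their inner product has variance at most $Cd^2/(N^4\sqrt m)$. So (12) is estimated with error at most
$$\tau=\frac{C_2\,d}{N^2m^{1/4}},$$
for a fixed $C_2=C_2(L)$. If the estimate exceeds $\tau$ in absolute value, record its sign as $o_{G_1}o_{G_2}$. This is correct by (12). Otherwise $\langle|y_{G_1}|,|y_{G_2}|\rangle\le2\tau$.

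**Update.** Merge the groups connected by recorded relations, adjusting the signs $t_u$ accordingly. Label any merged group that contains a labelled one. All labels and relative signs remain correct.

**Lemma 5.** *If $C_0$ is large enough and all estimates are accurate, fewer than $7m/8$ unlabelled groups remain.*

**Proof of the lemma.** Let $\mathcal I$ be the family of small groups that received neither a label nor a relation. Suppose that $k=|\mathcal I|\ge m/4$.

Consider the terms of (4) for $U=G\in\mathcal I$. The internal terms are bounded by $CM_G$. By (1), an outgoing term $w_{uv}D_u$ is bounded, up to a constant, in one of three ways.

- If $v$ was labelled before Step B, it is bounded by the corresponding term of $M_G^*$.
- If $v$ lies in a group $G'$ not labelled in Step A and the pair is unbalanced, then $(u,v)\in E_G$ or $(v,u)\in E_{G'}$. It is bounded by the corresponding term of $M_G$ or $M_{G'}$. Each such term is used at most twice.
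- In the remaining case the pair is balanced, and $w_{uv}D_u\le C|\bar R_{uv}\bar Q_{uv}|$.

Every mass used here is at most $12$ times the threshold $\theta$ of its group. Summing (5) over $\mathcal I$ therefore gives
$$k\Delta\le C\sum_G\theta_G+C\Big\langle\sum_{G\in\mathcal I}|y_G|,\ \sqrt\omega\Big\rangle .$$
By the Cauchy–Schwarz inequality, (13) and Step D,
$$k\Delta\le\frac{Cd\sqrt m}N+C\sqrt d\,\Big(\frac{kd}{N^2}+k^2\tau\Big)^{1/2}.$$
Dividing by $k\ge m/4$ yields $\Delta\le Cd/(Nm^{1/8})$. This contradicts (10) when $C_0$ is large.

Hence more than $m/4$ groups received a label or a relation. The update reduces the number of these groups by at least half. □

### 6.4 Proof of Theorem 2

Repeat the rounds until every covariate is labelled. If the observations run out, return an arbitrary answer.

While the estimates are accurate, Lemma 5 shows that $m$ decreases geometrically, so there are $O(\log d)$ rounds. The total failure probability is at most $3\delta/10+\sum_{m\ge1}\delta/(10m^2)<\delta/2$. Summing over the successive values of $m$, the rounds use
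$$C\sum_m\Big(d+\frac d{\Delta m^{1/8}}\Big)\log\frac m\delta\ \le\ C\Big(d\log d\,\log\frac d\delta+\frac d\Delta\log\frac1\delta\Big)$$
observations. The preliminary steps use $C(d+\sqrt d/\Delta)\log(d/\delta)$, which is within the same bound.

To find the arrows, regress each response on all free covariates in a fresh batch of size $N=C(d+1/b)$. Given the free covariates, the $t$-statistic of $a_{ji}$ is $(z+\kappa)/\hat s$, where
$$z\sim\mathcal N(0,1),\qquad (N-|J_f|)\hat s^2\sim\chi^2_{N-|J_f|},\qquad\kappa^2\ge Nw_{ij}/\|W^{-1}\|,$$
and $\kappa=0$ if there is no arrow. For $C$ large, the event $\{|z|\le2,\ 1/2\le\hat s\le2\}$ has probability at least $0.9$. If $w_{ij}\ge b$, Markov's inequality gives $|\kappa|>10$ with probability at least $0.9$.

Declaring an arrow when the statistic exceeds $4$ in absolute value is thus correct with probability at least $0.8$. A majority vote over $C\log(d/\delta)$ batches decides all pairs correctly, except with probability $\delta/10$. The cost $Cd\log(d/\delta)$ is absorbed in the first bound, which leaves $Cb^{-1}\log(d/\delta)$ further observations.

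Each batch has size $N\ge d$ and costs $O(Nd^2+d^3)=O(Nd^2)$ operations, including its statistics. The total cost is $O(nd^2)$. □

## 7 Necessary sample size

We prove Theorem 3 by perturbing a reversible block in each of its two orientations.

**Construction.** Choose a power of two $k$ with $d/4\le k<d/2$, so that $k\ge4$. Let $O$ be the normalized Sylvester–Hadamard matrix of order $k$. It is symmetric and orthogonal, with entries $\pm k^{-1/2}$. For $0<\gamma\le1/4$ and $x,y\in\{\pm k^{-1/2}\}^k$, let $P_{x,y}$ be the law of $(X_f,X_r)$ given by
$$X_r=AX_f+\varepsilon,\qquad A=O+\gamma xy^\top,$$
where $X_f$ and $\varepsilon$ are independent $\mathcal N(0,I_k)$. The other $d-2k$ covariates are isolated standard Gaussians. Let $P_0$ be the law with $A=O$.

**The gap.** The strengths are $w_{ij}=A_{ji}^2\in[1/(2k),2/k]$. They exceed $1/d$, and Lemma 1 gives $D_u\ge1/3$. The only block is complete bipartite. A non-empty proper subset $U$ of it cuts at least $k$ arrows, so $\Phi(U)\ge1/3$ by (4).

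For the whole block, put $z=Oy$. Then
$$AA^\top=I+\gamma(xz^\top+zx^\top)+\gamma^2xx^\top.$$
The matrix $xz^\top+zx^\top$ has squared Frobenius norm at least $2$, of which its diagonal contributes $4/k\le1$. So the off-diagonal part of $AA^\top$ has Frobenius norm at least $\gamma-\gamma^2\ge\gamma/2$. Each response has variance at most $3$, so $\Phi\ge\gamma^2/36$ for the whole block.

By Lemma 2, the gap is at least $\Delta$ when $\gamma^2=36\Delta/c_1$. This choice satisfies $\gamma\le1/4$ when $c_0$ is small.

**Indistinguishability.** Let $\bar P$ be the average of $P_{x,y}^{\otimes n}$ over uniform $x,y$. For two choices $(x,y)$ and $(\tilde x,\tilde y)$, put $p=\langle x,\tilde x\rangle$ and $q=\langle y,\tilde y\rangle$. Integrating first over $\varepsilon$ and then over $X_f$ gives
$$\int\frac{dP_{x,y}\,dP_{\tilde x,\tilde y}}{dP_0}=\mathbb E\,e^{\gamma^2p\,(y^\top X_f)(\tilde y^\top X_f)}=\big(1-2\gamma^2pq-\gamma^4p^2(1-q^2)\big)^{-1/2}\le e^{2\gamma^2(p^2+q^2)}.$$
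The last step uses $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$.

For independent uniform choices, $p$ and $q$ are independent averages of $k$ random signs. Each satisfies $\mathbb Ee^{tp^2}\le(1-2t/k)^{-1/2}$ for $0\le t<k/2$. For small $c_0$, the condition $n\le c_0d/\Delta$ implies $n\gamma^2\le k/200$. Hence
$$1+\chi^2(\bar P\,\|\,P_0^{\otimes n})\le(1-4n\gamma^2/k)^{-1}\le50/49,$$
and the total variation distance between $\bar P$ and $P_0^{\otimes n}$ is at most $1/14$.

The map $(X_f,X_r)\mapsto(X_r/\sqrt2,\sqrt2X_f)$ preserves $P_0$. It sends each $P_{x,y}$ to a model with the same gap and strengths, whose responses are the first $k$ coordinates. The corresponding mixture is also within $1/14$ of $P_0^{\otimes n}$.

The two mixtures have different response sets and are within $1/7$ of each other. For any estimator, the two average error probabilities therefore add up to at least $6/7$. Some model in one of the two families has error probability at least $3/7$. □
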